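# Sharp Discrepancy Bounds for Marginal Conditional Support Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional support points reduce $N$ observations to $n$ points that represent the conditional distribution of a response. With $d$ covariates, Chen and Zhang (2022) cut one covariate at a time into $K$ cells and share the $n$ points among the covariates. We determine how well any $n$ observations can represent all $d$ marginal conditional distributions at once. The criterion is the average squared conditional $L_2$ discrepancy, with counts divided by the nominal cell size $n/K$. We assume that the joint density has uniform marginals and is bounded away from zero and infinity uniformly in $d$, that $K$ and $n/K$ diverge, and that $N\ge n^2/K$. With $d_*=d/\log\lfloor N/n\rfloor$, the least expected discrepancy is of order $\min\{(1+d_*)K^2/n^2,\,K/n\}$. When $1\ll d_*\ll n/K$, it is asymptotic to $d_*K^2/(8n^2)$, and a greedy algorithm attains this constant. When $d_*\gg n/K$, no subset improves asymptotically on uniform subsampling. By comparison, for $d=o(n/K)$, sharing the points equally among the covariates removes asymptotically at most a fraction $1/d$ of the error of uniform subsampling.

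*Keywords:* Continuous ranked probability score; Data reduction; Density regression; $L_2$ discrepancy; Small ball probability; Vector balancing.

## 1 Introduction

Density regression describes how the whole distribution of a response $Y$ changes with covariates $\mathbf X=(X_1,\dots,X_d)$. A typical application is the distribution of a wind turbine's power output given wind speed, wind direction and air density. Nonparametric fits are costly on large data sets, so it is useful to replace the $N$ observations by $n$ representative ones.

Several methods select such points. Support points (Mak and Joseph, 2018) minimize the energy distance to a distribution. Supervised kernel thinning (Gong et al., 2024) compresses data for kernel regression, and Broadbent et al. (2025) compress conditional mean embeddings. Conditioned Latin hypercube sampling (Minasny and McBratney, 2006) seeks a subsample with the right one-dimensional marginals. Chen and Zhang (2022) partition the covariate space and compute support points of the response in each cell.

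A product partition has too many cells when $d$ is large. Chen and Zhang therefore recommend *marginal* conditional support points for $d\ge3$: each covariate is partitioned separately and receives its own share of the $n$ points. Their theory does not cover this version, and they name high-dimensional covariates as a limitation of their approach.

We ask how far the marginal version can be improved. Cut each covariate into $K$ cells, and put $m=n/K$ and $d_*=d/\log\lfloor N/n\rfloor$. Assume a joint density with uniform marginals and dimension-free upper and lower bounds, and let $K,m\to\infty$ with $N\ge nm$. For the average squared conditional $L_2$ discrepancy (2.1), in which counts are divided by $m$, we obtain the following expected errors.

| Selection | Range | Expected discrepancy |
|---|---|---|
| Uniform subsampling | all $d$ | $\sim 1/(2m)$ |
| Chen and Zhang, equal shares | $d=o(m)$ | $\ge\{1-1/d-o(1)\}/(2m)$ |
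| Best subset | $d_*=O(1)$ | $\asymp 1/m^2$ |
| Best subset | $1\ll d_*\ll m$ | $\sim d_*/(8m^2)$ |
| Best subset | $d_*\gg m$ | $\sim 1/(2m)$ |

Thus the existing method gains at most a factor of two in its range when $d\ge2$, whereas a gain of order $m/(1+d_*)$ is available. A large full data set also helps in a way that goes beyond reducing sampling error: it divides the dimension by $\log(N/n)$.

The best earlier bound that we know comes from vector balancing. Following Banaszczyk (2012), Kulkarni et al. (2023) showed that vectors of norm at most one admit random signs for which every prefix sum is $10$-subgaussian. Repeated halving with these signs gives a discrepancy $O(d/m^2)$ from the full data, however large $N$ is. We gain the factor $\log(N/n)$ and find the exact constant. We also show that this gain fails for some pairwise independent covariates. Sharp results for random vectors, such as Turner et al. (2020), Altschuler and Tikhomirov (2026) and Fiedler et al. (2026), concern the choice of signs and the maximum norm.

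Several of our tools have earlier sources. Counting subsets to obtain a lower bound is standard, and Turner et al. (2021) found a logarithmic gain of this origin for coreset density estimators that decode the selected points. Greedy balancing of margins goes back to Pocock and Simon (1975), and greedy rules for random vectors were studied by Aru et al. (2018). The hyperbolic cosine potential is from Spencer (1977) and Bansal and Spencer (2020). The constant $1/8$ is the $L_2$ small ball constant of Brownian motion (Cameron and Martin, 1944). The new steps are a small ball inequality for multinomial counting processes that is uniform in the number of cells, and a proof that greedy selection matches it.

Section 2 defines the criterion and evaluates the existing method. Section 3 gives the algorithm, Section 4 states the bounds, and Section 5 concludes. All proofs are in the Supplementary Material below.

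## 2 Methodology

### 2.1 Marginal conditional discrepancy

Fix $B\ge1$. Let $\mathcal F_d(B)$ be the set of densities $f$ on $[0,1]^{d+1}$ with uniform one-dimensional marginals and $B^{-1}\le f\le B$. The observations $(\mathbf X_i,Y_i)$, $i\le N$, are independent with density $f\in\mathcal F_d(B)$. No smoothness or ANOVA structure is imposed. Uniform marginals amount to working on the probability scale of each variable.

Let $I_k=((k-1)/K,k/K]$. A *cell* is a pair $a=(q,k)$ with $q\le d$ and $k\le K$, and $\operatorname{ave}_a$ denotes the average over the $dK$ cells. Put
$$F_a(y)=\mathbb P(Y\le y\mid X_q\in I_k).$$
Then $F_a'\le B$ and $\sum_kF_{(q,k)}(y)=Ky$.

For a set $S$ of $n$ observations, let $n_a(y)=\#\{i\in S:X_{iq}\in I_k,\ Y_i\le y\}$. Proportional allocation assigns $m=n/K$ points to a cell, so we define
$$
L(S)=\operatorname{ave}_a\int_0^1\{n_a(y)/m-F_a(y)\}^2\,dy,\qquad \Delta(S)=m^2L(S).\tag{2.1}
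$$
This is the squared conditional $L_2$ discrepancy of Chen and Zhang, averaged over the $d$ partitions. As in their Proposition 1, it is the excess continuous ranked probability score (CRPS) of the forecast $n_a/m$ over $F_a$. Section 4.3 treats division by the realized count $n_a(1)$. Throughout,
$$M=\lfloor N/n\rfloor,\qquad d_*=d/\log M .$$

### 2.2 Two benchmarks

Under uniform subsampling, $n_a(y)$ is binomial with parameters $n$ and $F_a(y)/K$. Hence
$$
(1-2/K)/(2m)\le \mathbb E L\le 1/(2m).\tag{2.2}
$$

Algorithm 2 of Chen and Zhang, with equal shares, works as follows. A cell $a=(q,k)$ containing $N_a$ observations receives $n'_a$ points, where $n_a'$ is $nN_a/(dN)$ rounded up or down by a rule that depends only on the $q$th covariate. As support points in the cell, we take the empirical quantiles of levels $(2j-1)/(2n'_a)$, which minimize the $L_2$ discrepancy. These are observed responses, so the coupling step returns observations. The points from all cells are pooled, with multiplicity.

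**Proposition 1.** *If $K\to\infty$ and $m/d\to\infty$, then, uniformly over $\mathcal F_d(B)$, these points satisfy*
$$\mathbb EL\ge\{1-1/d-o(1)\}/(2m).$$

The reason is that points chosen for one covariate behave like a random subsample for the others. To do better, each point must serve all covariates.

## 3 Algorithm

Let $v_i\in\{0,1\}^{d\times K}$ record the cells containing $\mathbf X_i$, so that each row of $v_i$ has a single one. Inner products and norms of matrices are Euclidean, and scalar functions act entrywise.

**Algorithm 1.** Given $\tau\ge2$, set $w=\tau^{3/2}$, $c_w=e^{1/w}/(2w)$ and $z=0\in\mathbb R^{d\times K}$. Sort the first $nM$ observations by response, and divide them into $n$ consecutive blocks of size $M$. Process the blocks in order.

1. Set $g=\sinh z+c_w\cosh z$. Select an observation $I$ in the block that minimizes $\langle g,v_I\rangle$.
2. Replace $z$ by $z+(v_I-\bar v)/w$, where $\bar v$ is the mean of $v_i$ over the block.
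3. From each row $q$ of $z$, subtract $\frac12\log(\sum_ke^{z_{qk}}/\sum_ke^{-z_{qk}})$.

The output is the set of $n$ selected observations.

Up to row constants, $wz$ is the current excess of selected points in each cell. Step 1 favors observations in cells that have fallen behind. Step 3 minimizes $\sum_k\cosh z_{qk}$ over shifts of the row, and it makes $\sum_k\sinh z_{qk}=0$. The algorithm does not use $f$, and its cost is $O(N\log N+Nd+ndK)$.

## 4 Theoretical Properties

### 4.1 Lower bounds

We first bound the chance that a single sample is unusually representative.

**Lemma 1.** *For each $\varepsilon\in(0,1)$ there is $C$ such that the following holds for $K,m\ge C$. Take $n$ points with arbitrary fixed responses and independent covariate vectors uniform on $[0,1]^d$. Compute $\Delta$ against any $f\in\mathcal F_d(B)$. Then*

*(a) $\mathbb P(\Delta\le x)\le\exp\{-(1-\varepsilon)dn/(8x)\}$ for $C\le x\le m/C$;*

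*(b) $\mathbb P\{\Delta\le(1-\varepsilon)m/2\}\le\exp(-\varepsilon^2dK/64)$.*

A union bound then covers every selection rule, including rules that know $f$ and have unlimited computing time.

**Theorem 1.** *For each $\varepsilon\in(0,1)$ and $B\ge1$ there is $C$ such that the following holds for $K,m\ge C$, $N\ge n$ and $f\in\mathcal F_d(B)$. Put $\ell=\log(eBN/n)$.*

*(a) If $C\le x\le\min\{(1-\varepsilon)d/(8\ell),\,m/C\}$, then $\mathbb P\{\min_S\Delta(S)\le x\}\le e^{-\varepsilon n/2}$.*

*(b) If $d\ge Cm\ell$, then $\mathbb P\{\min_S\Delta(S)\le(1-\varepsilon)m/2\}\le e^{-n}$.*

*(c) Every $S$ has $\Delta(S)\ge1/(24B)$.*

*With $\ell=\log(4BN)$, the same holds when the covariates of $n$ distinct observations may be paired with arbitrary synthetic responses in $[0,1]$.*

### 4.2 Error convergence rate

The next lemma measures what is gained by choosing among $M$ candidates. Let $u$ be the law of a matrix whose rows are independent and uniform on the $K$ unit vectors.

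**Lemma 2.** *For each $\delta\in(0,1/2)$ and $B\ge1$ there are $c>0$ and $M_0$ with the following property. Let $M\ge M_0$, and let $v_1,\dots,v_M$ be independent, each with a density between $B^{-1}$ and $B$ with respect to $u$. Suppose $\theta\in\mathbb R^{d\times K}$ has zero row sums and*
$$\max_a|\theta_a|\le c,\qquad \|\theta\|^2/K\le2(1-\delta)\log M .$$
*Then, for every $g\in\mathbb R^{d\times K}$,*
$$\mathbb E\{\langle g,\bar v\rangle-\min_i\langle g,v_i\rangle\}\ge(1-\delta)\langle g,\theta\rangle/K .$$

Applying this at every block gives the upper bound.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ and $B\ge1$ there is $C$ such that the following holds if $K,M,\tau\ge C$ and $\tau^2\ge d_*$. For every $f\in\mathcal F_d(B)$ and $y\in[0,1]$, the output of Algorithm 1 satisfies*
$$
\Big[\mathbb E\operatorname{ave}_a\{n_a(y)/m-F_a(y)\}^2\Big]^{1/2}\le\frac{(1+\varepsilon)\tau}{\sqrt8\,m}+\frac1{\sqrt{mM}}.
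$$

The last term is the sampling error of the full data. It is $O(1/m)$ when $N\ge n^2/K$. Combining the bounds gives the main result.

**Theorem 3.** *Fix $B$. Let $K,m\to\infty$ and $N\ge n^2/K$, and let $d$ vary arbitrarily. Uniformly over $\mathcal F_d(B)$, the least expected discrepancy $L^*=\mathbb E\min_SL(S)$ satisfies:*

*(a) $L^*\asymp\min\{(1+d_*)/m^2,\ 1/m\}$, with constants depending only on $B$;*

*(b) if $d_*\to\infty$ and $d_*/m\to0$, then*
$$L^*=\{1+o(1)\}\,\frac{dK^2}{8n^2\log(N/n)},$$
*and Algorithm 1 with $\tau=d_*^{1/2}$ attains this value;*

*(c) if $d_*/m\to\infty$, then $L^*=\{1+o(1)\}/(2m)$, and uniform subsampling attains this value.*

By part (a), up to $\log(N/n)$ covariates can be represented with the same order of error as one. In part (b), a rule that sees the sorted data one block at a time is asymptotically as good as a search over all $\binom Nn$ subsets. Part (c) locates the curse of dimensionality at $d\asymp(n/K)\log(N/n)$.

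### 4.3 Normalization and dependence

Let $\widetilde L$ be (2.1) with $n_a(y)/m$ replaced by the empirical conditional distribution function $n_a(y)/n_a(1)$. In an empty cell, any distribution function may be used. The rate is unchanged, in a slightly smaller range of dimensions.

**Proposition 2.** *In the setting of Theorem 3, suppose $d_*\to\infty$ and $d_*\log m/m\to0$. Then*
$$\{1-o(1)\}\frac{d_*}{8m^2}\le\mathbb E\min_S\widetilde L(S)\le\{1+o(1)\}\frac{d_*}{2m^2},$$
*and Algorithm 1 with $\tau=d_*^{1/2}$ satisfies the upper bound.*

The bounds on the joint density cannot be replaced by pairwise independence.

**Proposition 3.** *Let $K$ be prime, $t\ge2$, $d=(K^t-1)/(K-1)$ and $n\ge K^t$. There are pairwise independent uniform covariates, and a uniform response independent of them, such that almost surely $\min_SL(S)\ge d/(96m^2)$ for every $N\ge n$.*

## 5 Conclusion

For densities with dimension-free bounds, in the regime of Theorem 3, we have found the order of the best marginal conditional discrepancy in every dimension. We have also found its exact constant when $1\ll d_*\ll n/K$ and when $d_*\gg n/K$. The number of covariates enters only through $d/\log(N/n)$, and the improvement over separate selection for each covariate can be as large as order $n/K$.

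These results concern how well the reduced data represent the marginal conditional distributions. They do not give a rate for a downstream penalized likelihood estimator. Nor do they bound estimators that exploit further structure, such as the weak dependence of $Y$ on most covariates. The constant at $d_*\asymp n/K$ remains open, as does the factor of four in Proposition 2.

## Supplementary Material

### S.1 Small ball inequalities

**Lemma S1.** *Fix $y_1,\dots,y_n\in[0,1]$. Let $\kappa_1,\dots,\kappa_n$ be independent and uniform on $\{1,\dots,K\}$, and put $n_k(y)=\#\{i:\kappa_i=k,\ y_i\le y\}$. Fix $\mathcal K\subset\{1,\dots,K\}$, bounded measurable functions $b_k$ and $\lambda\ge0$, and an index set $J$. Let $\nu(y)=\#\{i\in J:y_i\le y\}$ and $\alpha=\nu-G$, where $G$ is absolutely continuous and nondecreasing with $G(0)=0$. Suppose that, almost everywhere on $\{\lambda>0\}$,*
$$\alpha\ge0,\qquad G'\ge\lambda(\alpha+\alpha^2/K).\tag{S1}$$
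*Then*
$$\mathbb E\exp\Big\{-\frac12\int\lambda\sum_{k\in\mathcal K}(n_k-b_k)^2\Big\}\le\exp\Big\{-\frac{|\mathcal K|-1}{2K}\int\lambda\alpha\Big\}.$$

*Proof.* Take independent Brownian motions $W_k$. Put $U_k(y)=\int_y^1\lambda^{1/2}dW_k$ for $k\in\mathcal K$, and $U_k=0$ otherwise. The left side equals
$$\mathbb E\exp\Big\{\mathrm i\sum_{k\in\mathcal K}\int\lambda^{1/2}(n_k-b_k)\,dW_k\Big\},$$
and $\sum_{k\in\mathcal K}\int\lambda^{1/2}n_k\,dW_k=\sum_iU_{\kappa_i}(y_i)$.

For $s\in\mathbb R^K$, write $K^{-1}\sum_ke^{\mathrm is_k}=Re^{\mathrm i\psi}$ with $R\ge0$, and set $V(s)=(1-R^2)/2$. Then $R\le e^{-V}$. Averaging over the $\kappa_i$ first and taking moduli removes the $b_k$. The left side is therefore at most $\mathbb E\exp\{-\sum_{i\in J}V(U(y_i))\}$.

Since $R^2=K^{-2}\sum_{k,l}\cos(s_k-s_l)$, we have
$$\partial_kV=\frac RK\sin(s_k-\psi),\qquad\partial_k^2V=\frac1{K^2}\sum_{l\ne k}\cos(s_k-s_l).$$
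The mean of $\cos(s_k-\psi)$ over $k$ is $R$, so the mean of $\sin^2(s_k-\psi)$ is at most $1-R^2$. Also $\sum_k\partial_k^2V=1-1/K-2V$ and $\partial_k^2V\le1/K$. With $\beta=(|\mathcal K|-1)/K$, it follows that
$$\sum_{k\in\mathcal K}(\partial_kV)^2\le2V/K,\qquad\sum_{k\in\mathcal K}\partial_k^2V\ge\beta-2V.$$

Consider, as $y$ decreases from $1$ to $0$,
$$Z(y)=\exp\Big\{-\alpha(y)V(U(y))-\sum_{i\in J:\,y_i>y}V(U(y_i))+\frac\beta2\int_y^1\lambda\alpha\Big\}.$$
The jumps of the first two terms cancel, so $Z$ is continuous. It is bounded, and $Z(1)=1$. By Itô's formula, its drift in reversed time, divided by $Z$, is
$$-G'V-\frac{\lambda\alpha}2\sum_{k\in\mathcal K}\partial_k^2V+\frac{\lambda\alpha^2}2\sum_{k\in\mathcal K}(\partial_kV)^2+\frac{\beta\lambda\alpha}2\le V\{-G'+\lambda(\alpha+\alpha^2/K)\}\le0.$$
Hence $\mathbb EZ(0)\le1$. Since $\alpha(0)$ counts the $i\in J$ with $y_i=0$, this is the required bound. ∎

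Now take fixed responses and independent uniform covariates, so that the $d$ rows are independent. Let $\mathcal A$ contain at least $(1-\delta)dK$ cells, and suppose that (S1) holds with $\lambda\le\lambda_0$. Markov's inequality gives
$$
\mathbb P\Big\{\sum_{a\in\mathcal A}\int(n_a-b_a)^2\le dKx\Big\}\le\exp\Big\{\frac{\lambda_0dKx}2-\frac d2\Big(1-\delta-\frac1K\Big)\int\lambda\alpha\Big\}.\tag{S2}
$$

**Lemma S2.** *For each $\varepsilon\in(0,1)$ there are $\delta\in(0,1/2)$ and $C$ such that the following holds for $K\ge C$ and $C\le x\le m/C$. Suppose $\int(\nu-G_0)^2\le12K^2x$ for an absolutely continuous $G_0$ with $G_0(0)=0$ and $G_0'\ge(1-\delta)n$. Then the probability in (S2) is at most $\exp\{-(1-\varepsilon)dn/(8x)\}$.*

*Proof.* Put $\alpha_0=2Kx$ and $G=(G_0-\alpha_0)_+$. Let
$$E=\{y:G_0(y)>\alpha_0,\ |\nu(y)-G_0(y)|\le\delta\alpha_0\}.$$
By Chebyshev's inequality, $E$ has measure at least $1-4x/m-3/(\delta^2x)$, which exceeds $1-\delta$ for large $C$. On $E$ we have $|\alpha-\alpha_0|\le\delta\alpha_0$, and so $\alpha+\alpha^2/K\le4(1+\delta)^3Kx^2$ for large $C$. Thus (S1) holds with
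$$\lambda=\lambda_01_E,\qquad\lambda_0=\frac{(1-\delta)n}{4(1+\delta)^3Kx^2}.$$
Since $\int\lambda\alpha\ge(1-\delta)^2\lambda_0\alpha_0$, the exponent in (S2) is at most
$$-\frac{dn}{8x}\cdot\frac{1-\delta}{(1+\delta)^3}\big\{2(1-\delta-1/K)(1-\delta)^2-1\big\}.$$
Choose $\delta$ small and then $C$ large. ∎

**Proof of Lemma 1.** Let $\nu$ count all $n$ responses. For each $q$,
$$\nu(y)-ny=\sum_k\{n_{(q,k)}(y)-mF_{(q,k)}(y)\}.$$
By Cauchy–Schwarz, $\int(\nu-ny)^2\le K^2\Delta$. So $\mathbb P(\Delta\le x)=0$ unless $\int(\nu-ny)^2\le K^2x$, which we now assume.

Part (a) is Lemma S2 with $G_0(y)=ny$, $b_a=mF_a$ and all cells.

For (b), put $x=(1-\varepsilon)m/2$, $G(y)=\varepsilon ny/2$, $\lambda_0=\varepsilon/(4m)$ and $\lambda=\lambda_01(\alpha\ge0)$. Since $\alpha\le n$, condition (S1) holds. Moreover,
$$\int\alpha_+\ge\int\alpha\ge\frac n2\big(1-\varepsilon/2-2m^{-1/2}\big).$$
With all cells in (S2), the exponent is at most $-(\varepsilon dK/16)(\varepsilon/2-2m^{-1/2}-1/K)$. This is at most $-\varepsilon^2dK/64$ for large $C$. ∎

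### S.2 Proof of Theorem 1

The joint density of any fixed $n$ observations is at most $B^n$, and $\binom NnB^n\le e^{n\ell}$. Thus $\mathbb P\{\min_S\Delta(S)\le x\}$ is at most $e^{n\ell}$ times the bound in Lemma 1.

For (a), use Lemma 1(a) with $\varepsilon/2$. Since $\ell\ge1$, the result is at most
$$\exp\{n\ell-n\ell(1-\varepsilon/2)/(1-\varepsilon)\}\le e^{-\varepsilon n/2}.$$
For (b), use Lemma 1(b) and $dK\ge Cn\ell$. For (c), the counts are integers and $F_a'\le B$, so
$$\int_0^1(n_a-mF_a)^2\ge\frac1{Bm}\int_0^m\operatorname{dist}(s,\mathbb Z)^2\,ds\ge\frac1{24B}.$$

For synthetic responses, part (c) is unchanged. For (a) and (b), we first move the responses to a grid. In each interval $[(j-1)/n,j/n)$, choose a point $t_j$ at which $\operatorname{ave}_a(n_a-mF_a)^2$ is at most its mean over that interval. Replace a response $y^*$ by $(j-1)/n$, where $j$ is the first index with $t_j\ge y^*$, or by $1$ if there is no such index.

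The new counts on the $j$th interval equal $n_a(t_j)$, and $mF_a$ varies there by at most $B/K$. Hence $\Delta^{1/2}$ increases by at most $B/K$. There are at most $\binom{2n}n\le4^n$ sorted grid sequences, and at most $N^n$ ways to attach covariates to one of them. For each choice, the covariates have joint density at most $B^n$.

The union bound therefore applies with $\ell=\log(4BN)$ and $(x^{1/2}+B/K)^2$ in place of $x$. For large $C$, the latter is at most $(1+\varepsilon/4)x$. Lemma 1 with $\varepsilon/4$ gives the stated conclusions. ∎

### S.3 Proof of Lemma 2

Subtracting row means from $g$ changes neither side, so assume that its row sums vanish. We may also assume $\Gamma=\langle g,\theta\rangle/K>0$. Write $s_i=\langle g,v_i\rangle$ and $R=\mathbb E(\bar s-\min_is_i)$. Let $v\sim u$ have row indices $\kappa_q$, and put
$$s=\langle g,v\rangle,\qquad\sigma=\mathbb E\Big(\sum_qg_{q\kappa_q}^2\Big)^{1/2}.$$

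*Step 1: large $\sigma$.* The quantity $\bar s-\min_is_i$ is at least the average of $|s_i-s_j|/2$ over pairs $i\ne j$. Hence $R\ge\mathbb E|s-s'|/(2B^2)$, where $s'$ is an independent copy of $s$.

We use Khintchine's inequality $\mathbb E|\sum_q\epsilon_qx_q|\ge2^{-1/2}\|x\|$ for independent fair signs $\epsilon_q$ (Szarek, 1976). The terms of $s-s'$ are independent and symmetric. Applying this inequality, and then Jensen's inequality to the copy, gives $\mathbb E|s-s'|\ge2^{-1/2}\sigma$. So $R\ge\sigma/(3B^2)$, which proves the lemma if $\sigma\ge3B^2\Gamma$. From now on assume $\sigma<3B^2\Gamma$.

*Step 2: a coupling.* Independently for each $q$, with probability $c$, replace $\kappa_q$ by an independent index $\kappa'_q$ with probabilities $(1-\theta_{qk}/c)/K$. The resulting matrix $v^\circ$ has the product law $\mu$ with row probabilities $(1-\theta_{qk})/K$. The variable $T=\langle g,v-v^\circ\rangle$ has mean $\Gamma$ and is a sum of independent row contributions $T_q$. Symmetrization, and Jensen's inequality over the replacement indicators, give
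$$\mathbb E|T-\Gamma|\le2\,\mathbb E\Big(\sum_qT_q^2\Big)^{1/2}\le2c^{1/2}(\sigma+\sigma'),\qquad\sigma'=\mathbb E\Big(\sum_qg_{q\kappa'_q}^2\Big)^{1/2}.$$

In each row, the uniform law is the equal mixture of the laws $(1\pm\theta_{qk}/c)/K$. Keep only the rows in which the minus sign is drawn, and apply Jensen's inequality over the mixing indicators. This gives $\sigma\ge\sigma'/2$. Therefore $\mathbb E|T-\Gamma|\le18B^2c^{1/2}\Gamma$.

Put $p=\delta/(4B)$, and choose $s_0$ with $\mathbb P(s<s_0)\le p\le\mathbb P(s\le s_0)$. For small $c$, Markov's inequality gives $\mathbb P\{T<(1-\delta/2)\Gamma\}\le p/2$. Hence the set
$$H=\{v:\langle g,v\rangle\le s_0-(1-\delta/2)\Gamma\}$$
satisfies $\mu(H)\ge p/2$.

*Step 3: change of measure.* This step follows the usual importance sampling argument; see Chatterjee and Diaconis (2018). For small $c$, the log likelihood ratio $\Lambda=\log(d\mu/du)$ satisfies
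$$\mathbb E_\mu\Lambda\le\frac{\|\theta\|^2}{2K(1-c)}\le(1-2\delta/3)\log M,\qquad\operatorname{var}_\mu\Lambda\le\frac{2\|\theta\|^2}K\le4\log M.$$
For large $M$, Chebyshev's inequality gives $\mu\{\Lambda>(1-\delta/3)\log M\}\le p/4$. Thus $u(H)\ge(p/4)M^{-1+\delta/3}$. The probability that no $v_i$ lies in $H$ is at most $\exp\{-pM^{\delta/3}/(4B)\}$, which is below $\delta/4$ for large $M$.

*Step 4: integration.* We have
$$\bar s-\min_is_i=\int\Big\{1(\min_is_i\le t)-\frac1M\sum_i1(s_i\le t)\Big\}\,dt,$$
with a nonnegative integrand. For $s_0-(1-\delta/2)\Gamma\le t<s_0$, the expectation of the integrand is at least $1-\delta/4-Bp=1-\delta/2$. Hence $R\ge(1-\delta/2)^2\Gamma\ge(1-\delta)\Gamma$. ∎

### S.4 Proof of Theorem 2

Condition on the responses. Since $Y$ is uniform, the covariate vectors are then independent with densities $f(\cdot,Y_i)\in[B^{-1},B]$. In particular, each block is independent of the state $z$ with which it is entered. Define
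$$\Phi=\operatorname{ave}_a\cosh z_a=1+\varphi,\qquad\varphi_*=\frac1{16\tau},\qquad r=\tau^{5/4},\qquad h=2Kw^2.$$
We choose $\delta$ small in terms of $\varepsilon$, and then $C$ large. In Steps 1–3, expectations are also conditional on the earlier blocks.

*Step 1: the change in one block.* For $|t|\le1/w$, Taylor's theorem gives
$$\cosh(z_a+t)\le\cosh z_a+t\sinh z_a+\tfrac12e^{1/w}t^2\cosh z_a.$$
Put $\xi=v_I-\bar v$, so that $\xi_a^2\le v_{I,a}+\bar v_a^2$. Recentering the rows only decreases $\Phi$. The next value $\Phi'$ therefore satisfies $\Phi'\le\Phi-P+Q$, where
$$P=-\frac{\langle g,\xi\rangle}{dKw},\qquad Q=\frac{c_w\langle\cosh z,\bar v+\bar v^2\rangle}{dKw}.$$
Both $P$ and $Q$ lie in $[0,2\Phi/w]$; the bound $P\ge0$ holds by the choice of $I$.

We have $\sum_a\bar v_a=d$, $\mathbb E\bar v_a\le B/K$ and $\mathbb E\|\bar v\|^2\le d(B/K+1/M)$. Writing $\cosh z=1+(\cosh z-1)$ and using $\bar v_a^2\le\bar v_a$ in the second part gives
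$$h\,\mathbb EQ\le e^{1/w}(1+B/K+1/M+2B\varphi).\tag{S3}$$

*Step 2: the gain.* Suppose $\varphi\ge\varphi_*$. Let $\theta$ be the matrix $2\gamma\tanh(z/2)$ with its row means subtracted, where
$$\gamma^2=\frac{(1-\delta)(\varphi+2)}{2\varphi\tau^2}.$$
Then $\max_a|\theta_a|\le4\gamma=O(\tau^{-1/2})$. We have $\tanh^2(z_a/2)=(\cosh z_a-1)/(\cosh z_a+1)$, which is concave in $\cosh z_a$. Thus
$$\frac{\|\theta\|^2}K\le\frac{4\gamma^2d\varphi}{\varphi+2}=\frac{2(1-\delta)d}{\tau^2}\le2(1-\delta)\log M,$$
and Lemma 2 applies.

The rows of $\sinh z$ sum to zero, and $\sinh z\tanh(z/2)=\cosh z-1$. Hence
$$\langle\sinh z,\theta\rangle=2\gamma dK\varphi,\qquad\langle\cosh z,\theta\rangle=\langle\cosh z-1,\theta\rangle\ge-4\gamma dK\varphi.$$
Lemma 2 and $w^2=\tau^3$ now give
$$h\,\mathbb EP\ge(1-\delta)^{3/2}(1-2c_w)\,\Psi,\qquad\Psi=(\varphi/\varphi_*+8\tau\varphi^2)^{1/2}.\tag{S4}$$

*Step 3: contraction of a high power.* Put $t=(Q-P)/\Phi$. Then $|t|\le2/w$, and $r/w=\tau^{-1/4}$ is small. Therefore
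$$(1+t)^r\le1+rt+r^2t^2\le1+rt+\frac{2r^2}w\,\frac{P+Q}\Phi.$$
Together with (S3), (S4) and $P\ge0$, this gives
$$\mathbb E\Phi'^{\,r}\le\Phi^r+\frac rh\Phi^{r-1}\big\{1+\delta+3B\varphi-(1-2\delta)\Psi\,1(\varphi\ge\varphi_*)\big\}.$$

Let $\varphi_1=(1+\varepsilon)\varphi_*$. If $\varphi\le\varphi_1$, the expression in braces is at most $2$. If $\varphi>\varphi_1$, then
$$\Psi\ge(1+\varepsilon)^{1/2},\qquad3B\varphi\le\delta\Psi,\qquad\Psi\ge\Phi/2.$$
In that case the expression is at most $-c_1\Phi$, for some $c_1\in(0,1)$ depending only on $\varepsilon$. In both cases,
$$\mathbb E\Phi'^{\,r}\le(1-c_1r/h)\Phi^r+3(r/h)(1+\varphi_1)^r.$$

*Step 4: the counts.* Initially $\Phi=1$, and $r/h<1$. By induction, the value $\Phi_j=1+\varphi^{(j)}$ after $j$ blocks satisfies $\mathbb E\Phi_j^r\le(3/c_1)(1+\varphi_1)^r$. Since $r\varphi_*=\tau^{1/4}/16$ is large, Jensen's inequality yields
$$\mathbb E\varphi^{(j)}\le(3/c_1)^{1/r}(1+\varphi_1)-1\le(1+2\varepsilon)\varphi_*.$$

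Let $D_j$ be the sum of $\xi$ over the first $j$ blocks. Its rows sum to zero and differ from those of $wz$ by constants. Hence $\operatorname{ave}_aD_{j,a}^2\le w^2\operatorname{ave}_az_a^2\le2w^2\varphi^{(j)}$, and
$$\mathbb E\operatorname{ave}_aD_{j,a}^2\le(1+2\varepsilon)\tau^2/8.\tag{S5}$$

Fix $y$. Let $N_a(y)$ be the count $n_a(y)$ computed from all $nM$ retained observations. Let $j$ be the number of blocks whose responses are all at most $y$; it depends only on the responses. The matrix with entries $n_a(y)-N_a(y)/M-D_{j,a}$ is a difference of two nonnegative matrices with row sums at most one. Its mean squared entry is thus at most $2/K\le1$.

Unconditionally, $N_a(y)$ is binomial with parameters $nM$ and $F_a(y)/K$, so $\mathbb E\{N_a(y)/M-mF_a(y)\}^2\le m/M$. By (S5) and the triangle inequality,
$$\big[\mathbb E\operatorname{ave}_a\{n_a(y)-mF_a(y)\}^2\big]^{1/2}\le(1+2\varepsilon)^{1/2}\tau/\sqrt8+1+(m/M)^{1/2}.$$
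For large $\tau$, the first two terms sum to at most $(1+\varepsilon)\tau/\sqrt8$. Divide by $m$. ∎

### S.5 Proof of Theorem 3

The assumptions give $M\ge\lfloor m\rfloor\to\infty$. Hence $m/M\le2$ and $\log(eBN/n)\sim\log M$.

The upper bounds follow from (2.2) and from Theorem 2 with $\tau=\max(d_*^{1/2},C)$. The lower bound in (b) is Theorem 1(a) with $x=(1-\varepsilon)d/(8\ell)$, and the lower bound in (c) is Theorem 1(b).

For the lower bound in (a), take $\varepsilon=1/2$ and $x=\min\{d/(16\ell),m/C\}$. If $x\ge C$, use Theorem 1(a). Otherwise $d_*$ is bounded by a constant, and Theorem 1(c) suffices. ∎

### S.6 Proofs of the propositions

**Proof of Proposition 1.** Let $N_a(y)$ now count among all $N$ observations. The number of points selected for cell $a$ with response at most $y$ is within $1/2$ of $n'_aN_a(y)/N_a$. It is therefore within $3/2$ of $nN_a(y)/(dN)$.

Fix $q$, and let $\mu_i$ be the number of times that observation $i$ is selected for the other covariates. For $a=(q,k)$,
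$$n_a(y)=\sum_i\Big(\mu_i+\frac n{dN}\Big)1(X_{iq}\in I_k,\ Y_i\le y)+e_a(y),\qquad|e_a(y)|\le3/2.$$
Condition on the responses and the other covariates. This fixes the $\mu_i$ and leaves the $X_{iq}$ independent with densities at most $B^2$. Since $\mu_i^2\ge\mu_i$, the conditional variances of the displayed sum, added over $k$, are at least $(1-B^2/K)\sum_i\mu_i1(Y_i\le y)$.

By the first paragraph, $\mathbb E\sum_i\mu_i1(Y_i\le y)\ge(d-1)(ny/d-3K/2)$. Integrating over $y$, averaging over cells and using the triangle inequality gives
$$(\mathbb E\Delta)^{1/2}\ge\big[(1-B^2/K)\{(1-1/d)m/2-3d/2\}_+\big]^{1/2}-3/2.$$
The claim follows because $d=o(m)$. ∎

**Proof of Proposition 2.** For every cell, empty or not, the error of the empirical conditional distribution function at $y$ is at most
$$|n_a(y)/m-F_a(y)|+|n_a(1)/m-1|.$$
Theorem 2, applied at $y$ and at $1$, gives the upper bound.

For the lower bound, fix $\varepsilon\in(0,1)$ and put $x=(1-\varepsilon)d_*/8$. As in Section S.2, it suffices to show that, for fixed responses and uniform covariates,
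$$\mathbb P(m^2\widetilde L\le x)\le\exp\{-(1-\varepsilon/2)dn/(8x)\}.$$
The array of totals $n_a(1)$ has at most $\{e(m+1)\}^{dK}=e^{o(dn/x)}$ possible values. We may therefore fix its value $(m_a)$. Take a small constant $\delta>0$.

Suppose first that $\operatorname{ave}_a|m_a-m|>\delta^2m$. A multinomial outcome has probability at most $e^{-n\mathrm{KL}}$, where KL is the divergence of its frequencies from the cell probabilities. By Pinsker's and Jensen's inequalities, the array has probability at most $e^{-\delta^4dn/2}$. This suffices because $x\to\infty$.

Otherwise, call a cell *regular* if $|m_a-m|\le\delta m$. At most $\delta dK$ cells are not regular. On the event in question,
$$\sum_{a\text{ regular}}\int(n_a-m_aF_a)^2\le(1+\delta)^2dKx.$$
Some row $q_0$ has at most $3\delta K$ irregular cells and contributes at most $3(1+\delta)^2Kx$ to this sum. Fix $q_0$, at the cost of a factor $d=e^{o(dn/x)}$, and condition on that covariate.

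Let $\nu$ count the points in the regular cells of row $q_0$, and let $G_0=\sum m_aF_a$ over those cells. Then
$$\int(\nu-G_0)^2\le12K^2x,\qquad G_0'\ge(1-\delta)(1-3B\delta)n.$$
Apply Lemma S2 to the regular cells of the other $d-1$ rows, with $b_a=m_aF_a$ and with $(1+\delta)^2xd/(d-1)$ in place of $x$. Since $d\to\infty$ and $\delta$ can be taken arbitrarily small, the required bound follows. ∎

**Proof of Proposition 3.** Let $R=K^t$, and let $\omega$ be uniform on $\mathbb F_K^t$. Choose one nonzero vector $h_q$ on each of the $d$ lines through the origin. Identify $\mathbb F_K$ with $\{1,\dots,K\}$. Given $\omega$, draw the $X_q$ independently, with $X_q$ uniform on the interval indexed by $\langle h_q,\omega\rangle$. Let $Y$ be uniform and independent of $\omega$ and the covariates. Any two $h_q$ are linearly independent, so the covariates are pairwise independent.

For a set $S$, let $e_\omega(y)$ be the number of its points of type $\omega$ with response at most $y$, minus $ny/R$. Then $n_a(y)-my$ is the sum of $e_\omega(y)$ over the types in cell $a$. Two distinct types share a cell in exactly $d'=(K^{t-1}-1)/(K-1)$ rows. Hence
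$$\sum_a\{n_a(y)-my\}^2=(d-d')\sum_\omega e_\omega^2+d'\Big(\sum_\omega e_\omega\Big)^2\ge\frac RK\sum_\omega e_\omega^2.$$
Since $n\ge R$, the rounding argument of Section S.2 gives $\int e_\omega^2\ge1/24$. Using $R\ge dK/2$, we obtain $\Delta(S)\ge R^2/(24dK^2)\ge d/96$. ∎
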